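# How Far Can Multi Anchor Point Shrinkage Be Improved? A Sharp 3/2 Power Law for Order Information

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed number of observations of a one-factor market, the leading sample eigenvector fails to converge to the normalized beta vector as the number $p$ of assets grows. Gurdogan and Kercheval restored convergence by shrinking it toward a subspace of anchor points (the "MAPS estimator") built from a known ordering of groups of betas.

We determine how much more any other method can gain from order information. Suppose the betas lie in $[1,2]$ and respect a known partial order, the specific returns are independent Gaussians of equal variance, and the factor returns are held fixed. Let $r$ be the smallest worst-case mean squared error of a MAPS estimator whose anchor subspace contains the constant vector and is chosen before the returns are seen. For large $p$, every estimator has worst-case mean squared error at least a constant times $\max\{r^{3/2},p^{-2/3}\}$. This holds for every partial order, and explicit examples attain it, up to constants, for every possible $r$. The largest factor by which MAPS can be improved is therefore of order $p^{2/9}$.

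We also give a combinatorial formula for $r$, accurate to logarithmic factors, and show that in this model some MAPS estimator is uniformly consistent whenever any estimator is.

## 1 Introduction

Our subject is the estimation of the leading eigenvector of a covariance matrix when the dimension is large, the sample size is bounded, and some comparisons between the entries of the eigenvector are known in advance. In an equity market these entries are the stock betas. A manager may be confident that one stock has a higher beta than another without knowing either number.

[Goldberg et al., 2022] improved the sample eigenvector by shrinking it toward the constant vector. [Gurdogan and Kercheval, 2021] replaced that target by a subspace. They showed that the resulting multi anchor point shrinkage (MAPS) estimator is consistent when the betas have been sorted into a suitably growing number of groups.

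Later work connects these estimators to James–Stein shrinkage [Shkolnik, 2022; Goldberg and Kercheval, 2023], and extends them to several factors [Gurdogan and Shkolnik, 2024] and to growing samples [Seong et al., 2026]. The impossibility theorems of [Gurdogan and Shkolnik, 2024, 2026] concern a different task, the recovery of inner products between sample and population eigenvectors. Bounds for eigenvector estimation under a cone constraint appear in [Yi and Neykov, 2020].

Order information is a system of inequalities, and MAPS replaces it by a linear subspace. We ask how much is lost in that replacement.

### 1.1 Mathematical setting and background

We observe the returns of $p$ assets over $n$ periods,

$$R=\beta X^T+Z,\tag{1}$$

and wish to estimate $b=\beta/\|\beta\|$. Here $X\in\mathbb R^n$ holds the factor returns and $Z\in\mathbb R^{p\times n}$ the specific returns. Prior knowledge takes the form of a partial order on the assets: $i\preceq j$ implies $\beta(i)\le\beta(j)$. Ordered groups, rankings within sectors, and the comparisons on which several analysts agree are all of this form.

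The problem is closely related to isotonic regression, with MAPS in the role of a linear estimator. Linear estimators are nearly minimax on orthosymmetric, quadratically convex sets [Donoho et al., 1990]. For sequences of bounded variation, which correspond to a complete ranking, they achieve $p^{-1/2}$ while the minimax rate is $p^{-2/3}$ [Donoho and Johnstone, 1998]. On other convex sets, such as total variation balls on grids, they can be inconsistent although the minimax risk decays polynomially [Sadhanala et al., 2016].

Minimax rates for isotonic regression on grids are studied in [Han et al., 2019] and [Deng and Zhang, 2020]. The first paper derives lower bounds from antichains, and the second includes upper bounds on general graphs. We know of no earlier sharp comparison of the linear and unrestricted risks over all partial orders.

### 1.2 Our contributions

Write $\mathcal R_M$ for the worst-case mean squared error of the best MAPS estimator, and $\mathcal R_*$ for that of the best estimator of any kind. Both are defined in Section 2.1, for bounded betas and Gaussian specific returns.

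In Theorem 2.1 we show that, for every partial order, $\mathcal R_*$ is at least a constant times $\max\{\mathcal R_M^{3/2},p^{-2/3}\}$. There is no logarithmic loss.

In Theorem 2.2 we find both risks for a family of orders that combine ordered groups with rankings inside sectors. The family realizes every pair of risks permitted by Theorem 2.1. In particular the complete ranking, with its classical gap $p^{1/6}$, is not the worst case for MAPS. The largest gap has order $p^{2/9}$.

Theorem 2.4 expresses $\mathcal R_M$ combinatorially, up to logarithms. Theorem 2.5 extends the almost sure consistency theorem of Gurdogan and Kercheval, under their moment assumptions, to all orders of width $o(p)$. No estimator is uniformly consistent beyond that range.

All results concern the $\ell_2$ error of the eigenvector; we make no claims about portfolio variance. Section 2 has the statements, Section 3 the proofs, and Section 4 the proofs of the supporting propositions.

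## 2 Main Theorems

### 2.1 Assumptions and Definitions

Let $e=(1,\dots,1)\in\mathbb R^p$ and $q=e/\sqrt p$. Given a partial order $\preceq$ on $\{1,\dots,p\}$, put

$$\mathcal F=\{f\in[0,1]^p:\ f(i)\le f(j)\text{ whenever } i\preceq j\}.$$

Except in Theorem 2.5(b), we assume the following.

- **B1.** (Factor returns) The sample size $n\ge2$ and the vector $X\ne0$ are fixed.
- **B2.** (Specific returns) The entries of $Z$ are independent $N(0,\delta^2)$ variables, with $\delta>0$.
- **B3.** (Betas) $\beta=e+f$ for some $f\in\mathcal F$.

The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $n$ and $\|X\|/\delta$. Inequalities are asserted for all $p$ above a threshold depending on the same two quantities. No constant depends on the order.

Let $h$ be the leading unit eigenvector of $RR^T/n$, with $(h,q)\ge0$. Let $s^2$ be its eigenvalue, $\ell^2$ the mean of the next $n-1$ eigenvalues, and $\psi^2=1-\ell^2/s^2$. For a subspace $L$ with orthogonal projection $P_L$, the MAPS estimator of [Gurdogan and Kercheval, 2021] is

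$$\hat h_L=\frac{\tau h+P_Lh}{\|\tau h+P_Lh\|},\qquad \tau=\frac{\psi^2-\|P_Lh\|^2}{1-\psi^2}.\tag{2}$$

We set $\hat h_L=h$ if a denominator vanishes. For a partition $\mathcal P$ of the assets, $L(\mathcal P)$ denotes the span of the indicator vectors of its atoms.

**Definition 2.1.** The *MAPS risk* and the *minimax risk* of the order are

$$\mathcal R_M=\inf_L\ \sup_{f\in\mathcal F}\mathbb E\|\hat h_L-b\|^2,\qquad \mathcal R_*=\inf_{\hat b}\ \sup_{f\in\mathcal F}\mathbb E\|\hat b-b\|^2 .$$

The first infimum is over subspaces $L\ni q$ of any dimension. These may depend on the order, and may be random if independent of the returns. The second is over all estimators with values in the unit sphere. These may be randomized and may use the order, $X$ and $\delta$.

### 2.2 The MAPS estimator against all other estimators

**Theorem 2.1.** *Assume B1–B3. For every partial order, $\mathcal R_M\gtrsim p^{-1/2}$ and*

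$$\max\{\mathcal R_M^{3/2},\,p^{-2/3}\}\ \lesssim\ \mathcal R_*\ \le\ \mathcal R_M .$$

*Moreover, there is a random partition $\mathcal P$, whose law depends only on the order, such that $\hat h_{L(\mathcal P)}$ has worst-case risk at most $C\mathcal R_*^{2/3}$.*

Thus a polynomial rate for any method implies a polynomial rate for MAPS, with at least two thirds of the exponent. Indicators of groups of assets are the only anchor points needed.

### 2.3 The MAPS estimator with ranked sectors inside ordered groups

**Definition 2.2.** Let $1\le T\le K\le\sqrt p$ be integers. Divide the assets into groups $G_1,\dots,G_K$ whose sizes differ by at most one. Divide each group into *sectors* of size $T$, the last possibly smaller, and order each sector totally. In the *$(K,T)$-order*, $i\preceq j$ if $i$ lies in an earlier group than $j$, or if they share a sector and $i$ is no later than $j$ in it.

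**Theorem 2.2.** *Assume B1–B3. For the $(K,T)$-order,*

$$\mathcal R_M\asymp\frac1K,\qquad \mathcal R_*\asymp\frac1{K\sqrt T}+p^{-2/3}.$$

*The first rate is attained by the partition into groups. The second is attained by an estimator computed from $h$ and the order alone.*

The case $T=1$ is the setting of Gurdogan and Kercheval, and the theorem shows that their estimator is rate optimal for up to $\sqrt p$ equal groups. When $T$ is large, the rankings inside sectors do not improve the rate of any MAPS estimator. They do divide the minimax risk by $\sqrt T$, until it reaches $p^{-2/3}$.

**Corollary 2.3.** *Assume B1–B3. Up to constant factors, the pairs $(\mathcal R_M,\mathcal R_*)$ arising from partial orders on $p$ assets are exactly the pairs $(r,r_*)$ with*

$$p^{-1/2}\le r\le1,\qquad \max\{r^{3/2},p^{-2/3}\}\le r_*\le r.$$

*In particular,*

$$\max_{\preceq}\ \frac{\mathcal R_M}{\mathcal R_*}\asymp p^{2/9}.$$

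### 2.4 Rate and consistency for a general order

**Definition 2.3.** A partition of the assets into a list of atoms is *compatible* if, whenever $i\preceq j$, the atom of $i$ is no later in the list than that of $j$. The *degree* of a set $Q$ of assets is

$$\max_{i\in Q}\,|\{j\in Q:j\succeq i\}|.$$

Let $M(k,D)$ be the largest total size of at most $k$ atoms, each of degree at most $D$, taken from one compatible partition. The *width* $w$ is the largest size of a set of pairwise incomparable assets.

**Theorem 2.4.** *Assume B1–B3, and let $\phi=\max_{k\ge1}M(k,k)/(kp)$. Then*

$$\frac{\phi}{\log(2/\phi)}\lesssim\mathcal R_M\lesssim\phi\log(2/\phi).$$

The second part of the next theorem uses assumptions A1–A4 of [Gurdogan and Kercheval, 2021]. There, model (1) is obtained by truncating one infinite sequence of assets. We need only the following parts of those assumptions:

- The betas are uniformly bounded, and their mean has a positive limit.
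- The rows of $Z$ are independent. Each has uncorrelated entries of mean zero and variance $\delta^2>0$, with uniformly bounded fourth moments.

**Theorem 2.5.**

*(a) Under B1–B3,*

$$w/p\lesssim\mathcal R_*\le\mathcal R_M\lesssim\sqrt{w/p}.$$

*Hence each risk tends to zero if and only if $w=o(p)$.*

*(b) Assume instead A1–A4, with $n\ge2$ and $X\neq0$ almost surely. Let $\preceq_p$ be orders respected by the betas, of widths $w_p=o(p)$, such that $(\beta,X,(\preceq_p)_p)$ is independent of $Z$. Then there are subspaces $L_p\ni q$, each determined by $\preceq_p$, for which $\|\hat h_{L_p}-b\|\to0$ almost surely.*

The proof of (b) also applies to $L(\mathcal P)$ for any $\beta$-ordered partition with $o(p)$ atoms and largest atom of size $o(p)$. These two conditions can therefore replace semi-uniformity and square root domination in Theorem 2.3 of Gurdogan and Kercheval.

## 3 Proofs of the Main Theorems

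We first express the MAPS risk as a problem of approximation by subspaces. We then bound it above using $M(k,k)$, and bound the minimax risk below using $M(k,k^2)$. The exponent $3/2$ comes from comparing these two quantities.

### 3.1 Intermediate results

Dividing $R$ by $\delta$, we assume $\delta=1$. Set

$$u=X/\|X\|,\qquad \theta=\|X\|\beta,\qquad z=Zu,\qquad y=\sqrt n\,s\,h,$$

so that $Ru=\theta+z$. Also set

$$\Xi=1+\|Z^Tb\|+\|Z^Tq\|+p^{-1/2}\|Z^TZ-pI\| .$$

Then $\big|\|z\|-\sqrt p\big|\le\Xi$. Computing variances entry by entry gives $\mathbb E\,\Xi^2\lesssim1$.

We will often use the elementary inequality

$$\big\|a/\|a\|-b\big\|\le2\|a-\theta\|/\|\theta\|\qquad(a\ne0).\tag{3}$$

Lemma 3.1 and Proposition 3.2(a) below are deterministic. They hold for every matrix $Z$ and every $\theta$ with $\|\theta\|\asymp(\theta,q)\asymp\sqrt p$.

**Lemma 3.1.** *There is $c_0>0$ such that, on the event $\Omega_0=\{\Xi\le c_0\sqrt p\}$,*

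$$\|y-\theta-z\|\lesssim\Xi,\qquad |\sqrt n\,\ell-\sqrt p|\lesssim\Xi,\qquad \|y\|\lesssim\sqrt p,\qquad (y,q)>0 .$$

Define

$$\kappa(L,f)=\dim L+\operatorname{dist}(f,L)^2,\qquad \kappa=\inf_L\max_{f\in\mathcal F}\mathbb E\,\kappa(L,f),$$

where the infimum is over random subspaces containing $q$.

**Proposition 3.2.** *Let $L\ni q$ be a fixed subspace.*

*(a) $\sqrt p\,\|\hat h_L-b\|\lesssim\operatorname{dist}(\theta,L)+\|P_Lz\|+\Xi$.*

*(b) Under B1–B3, $\ c\,\kappa(L,f)-C\le p\,\mathbb E\|\hat h_L-b\|^2\le C\,\kappa(L,f)$.*

All our lower bounds for $\kappa$ come from the following observation.

**Lemma 3.3.** *Let $v$ be a random difference of two elements of $\mathcal F$. If $\mathbb E(a,v)^2\le\|a\|^2$ for all $a\in\mathbb R^p$, then $\kappa\ge\frac14\mathbb E\|v\|^2$.*

*Proof.* Take $L$ independent of $v$. Summing the hypothesis over an orthonormal basis of $L$ gives

$$\mathbb E\|v\|^2=\mathbb E\|P_Lv\|^2+\mathbb E\operatorname{dist}(v,L)^2\le\mathbb E\dim L+4\max_f\mathbb E\operatorname{dist}(f,L)^2.\qquad\square$$

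Fix a linear extension of the order. Choose in it $m=\lfloor\sqrt p\rfloor$ disjoint runs of $m$ consecutive assets. The indicator of a uniformly chosen run satisfies the hypothesis of Lemma 3.3, so $\kappa\ge m/4$. The additive constant in Proposition 3.2(b) can therefore be absorbed, and

$$p\,\mathcal R_M\asymp\kappa\gtrsim\sqrt p.\tag{4}$$

The next two propositions are the core of the argument.

**Proposition 3.4.** *Let $H=\sum_{k\in\{1,4,16,\dots\}}M(k,k)/k$. There is a random partition $\mathcal P$ with*

$$\max_{f\in\mathcal F}\mathbb E\,\kappa(L(\mathcal P),f)\le16H.$$

*There is also a nonrandom subspace $L\ni q$ with $\max_f\kappa(L,f)\le32H$.*

**Proposition 3.5.** *Under B1–B3, $\mathcal R_*\gtrsim p^{-2/3}$, and for every integer $k\ge1$,*

$$p\,\mathcal R_*\gtrsim M(k,k^2)/k^2 .$$

### 3.2 Proof of Theorem 2.1

Keeping the $m$ largest of $m^2$ atoms shows that $M(m^2,D)\le mM(m,D)$. So if $k=m^2$ is a power of four, Proposition 3.5 gives

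$$M(k,k)\le m\,M(m,m^2)\lesssim k^{3/2}p\,\mathcal R_* .$$

Also $M(k,k)\le p$. Hence

$$\frac Hp\lesssim\sum_{k\in\{1,4,16,\dots\}}\min\Big\{\sqrt k\,\mathcal R_*,\ \frac1k\Big\}\lesssim\mathcal R_*^{2/3},$$

by summing two geometric series that meet at $k=\mathcal R_*^{-2/3}$.

By Proposition 3.2(b), the random partition of Proposition 3.4 has worst-case risk $\lesssim\mathcal R_*^{2/3}$. The remaining assertions follow from (4), Proposition 3.5 and Definition 2.1. $\square$

### 3.3 Proof of Theorem 2.2 and Corollary 2.3

Each group has at most $S=\lceil p/(KT)\rceil\le2p/(KT)$ sectors, and so at most $ST\le2p/K$ assets. For $f\in\mathcal F$, let $\Delta_t=\max_{G_t}f-\min_{G_t}f$. Since the groups are ordered, $\sum_t\Delta_t\le1$.

**Step 1: the MAPS risk.** For the partition $\mathcal P$ into groups,

$$\kappa(L(\mathcal P),f)\le K+\frac{2p}K\sum_t\Delta_t^2\le\frac{3p}K.$$

For the lower bound, choose a group uniformly and give its sectors independent uniform signs. Let $v$ equal these signs on that group and vanish elsewhere. Then $v=1_{U^+}-1_{U^-}$, where $U^\pm$ consists of the sectors with that sign together with all later groups. Both indicators lie in $\mathcal F$. Moreover,

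$$\mathbb E(a,v)^2=\frac1K\sum_{\text{sectors }A}\Big(\sum_{i\in A}a_i\Big)^2\le\frac TK\|a\|^2\le\|a\|^2,\qquad \mathbb E\|v\|^2=\frac pK .$$

Lemma 3.3 and (4) give $\mathcal R_M\asymp1/K$.

**Step 2: the minimax lower bound.** The groups form a compatible partition, and each has degree at most $T$. With $k=\lceil\sqrt T\rceil\le K$ we get $M(k,k^2)\ge k\lfloor p/K\rfloor$. Proposition 3.5 now gives the lower bound on $\mathcal R_*$.

**Step 3: a family of anchor subspaces.** Put $B=S\sqrt T+p^{1/3}$. It remains to find an estimator with risk $\lesssim B/p$.

We use the following fact [van der Vaart and Wellner, 1996, Theorem 2.7.5]. In $L^2$ of any probability measure on $\mathbb R$, the nondecreasing functions with values in $[0,1]$ have an $\epsilon$-net of cardinality at most $\exp(C/\epsilon)$. Take $\epsilon=p^{-1/3}$. Then the vectors in $[0,1]^p$ that are nondecreasing along our linear extension have a Euclidean $p^{1/6}$-net $\mathcal N$ with $\log|\mathcal N|\lesssim p^{1/3}$.

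Let $g\in\mathcal N$, and let $m_1,\dots,m_K\ge0$ be integers with $\sum_tm_t\le\sqrt T$. Whenever $m_t\ge1$, cut each sector of $G_t$, by a fixed rule, into at most $m_t$ consecutive runs of length at most $2T/m_t$. Let $V$ be the span of $q$, $g$ and the indicators of all these runs. The family $\mathcal V$ of such subspaces satisfies

$$\dim V\le2+S\sqrt T\lesssim B,\qquad \log|\mathcal V|\le\log|\mathcal N|+\sqrt T\log(K+1)\lesssim B,\tag{5}$$

because $\sqrt T\le p^{1/4}$.

Given $f\in\mathcal F$, let $f^-$ equal $\min_{G_t}f$ on each $G_t$. Choose $g$ within $p^{1/6}$ of $f^-$, and take $m_t=\lfloor\sqrt T\Delta_t\rfloor$. We approximate $f-f^-$ group by group.

- If $m_t=0$, use zero. The squared error on $G_t$ is at most $ST\Delta_t^2\le S\sqrt T\Delta_t$.
- If $m_t\ge1$, use the mean on each run. Within a sector the oscillations of the runs sum to at most $\Delta_t$. So the squared error on $G_t$ is at most $S(2T/m_t)\Delta_t^2\le4S\sqrt T\Delta_t$.

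Summing over $t$,

$$\min_{V\in\mathcal V}\operatorname{dist}(f,V)^2\le2p^{1/3}+8S\sqrt T\lesssim B.\tag{6}$$

**Step 4: selecting the subspace.** Choose $V\in\mathcal V$ to maximize $\|P_Vh\|$, and let $\hat b=P_Vh/\|P_Vh\|$, or $\hat b=q$ if this projection vanishes. The analysis is a standard model selection argument; compare [Birgé and Massart, 2001].

On $\Omega_0$, $\hat b$ is the normalization of a point $\hat\theta$ nearest to $y$ in $\bigcup_{V\in\mathcal V}V$. Let $\theta_0$ be a point of this union nearest to $\theta$. Every $V$ contains $e$, so (6) gives $\|\theta-\theta_0\|^2\lesssim B$.

From $\|y-\hat\theta\|\le\|y-\theta_0\|$ we get $\|\hat\theta-\theta_0\|^2\le2(y-\theta_0,\hat\theta-\theta_0)$. By Lemma 3.1,

$$\|\hat\theta-\theta_0\|\lesssim\|\theta-\theta_0\|+\Xi+\max_{V\in\mathcal V}\|P_{V+\mathbb R\theta_0}\,z\| .$$

Since $\mathbb E\exp(\chi^2_m/4)=2^{m/2}$, Jensen's inequality and (5) give

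$$\mathbb E\max_V\|P_{V+\mathbb R\theta_0}\,z\|^2\le4\log\sum_V2^{(\dim V+1)/2}\lesssim B.$$

Finally $\mathbb P(\Omega_0^c)\lesssim1/p$, so (3) yields $\mathbb E\|\hat b-b\|^2\lesssim B/p$. $\square$

*Proof of Corollary 2.3.* Theorem 2.1 and the bound $\mathcal R_M\le4$ place every pair in the stated region, up to constants. Conversely, given $(r,r_*)$ in the region, apply Theorem 2.2 with $K=\lfloor1/r\rfloor$ and $T=\lfloor(r/r_*)^2\rfloor\le K$.

For the ratio, Theorem 2.1 gives $\mathcal R_M/\mathcal R_*\lesssim\mathcal R_*^{-1/3}\lesssim p^{2/9}$. The choice $K=T=\lfloor p^{4/9}\rfloor$ attains this bound, with $\mathcal R_M\asymp p^{-4/9}$ and $\mathcal R_*\asymp p^{-2/3}$. $\square$

### 3.4 Proof of Theorem 2.4

The upper bound follows from (4) and Proposition 3.4, since

$$\frac Hp\le\sum_{k\in\{1,4,16,\dots\}}\min\{\phi,1/k\}\lesssim\phi\log(2/\phi).$$

For the lower bound, let $k$ attain the maximum defining $\phi$, so that $k\le1/\phi$. Let $Q_1,\dots,Q_k$ be atoms attaining $M(k,k)$, some possibly empty. For $i\in Q_t$, call $|\{j\in Q_t:j\preceq i\}|$ its *lower degree*.

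In a nonempty $Q_t$ the mean lower degree is at most $k$, so at least half of its elements have lower degree at most $2k$. Hence, for some power of two $d_t$, at least $|Q_t|/(2\log_2(4k))$ of them have lower degree in $[d_t,2d_t)$.

Give the elements $j\in Q_t$ independent Bernoulli variables $\xi_j$ of mean $1/(4d_t)$, and put

$$\eta_i=\max\{\xi_j:\ j\in Q_t,\ j\preceq i\}.$$

For the elements just counted, $1-\exp(-1/4)\le\mathbb P(\eta_i=1)\le1/2$. So $\operatorname{Var}\eta_i\gtrsim1$ for these elements.

Reveal the $\xi_j$ one at a time, and write $\eta_i-\mathbb E\eta_i=\sum_jD_{ij}$ as the resulting sum of martingale differences. We have $D_{ij}=0$ unless $j\preceq i$, and for each $j$ there are at most $k$ such $i$ in $Q_t$. By orthogonality and Cauchy–Schwarz,

$$\operatorname{Var}\sum_{i\in Q_t}a_i\eta_i=\sum_j\mathbb E\Big(\sum_ia_iD_{ij}\Big)^2\le k\sum_{i\in Q_t}a_i^2\operatorname{Var}\eta_i\le\frac k4\sum_{i\in Q_t}a_i^2 .$$

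Let $\eta'$ be an independent copy of $\eta$. Choose $t$ uniformly from $\{1,\dots,k\}$, and let $v$ equal $\eta-\eta'$ on $Q_t$ and zero elsewhere. Extending $\eta$ and $\eta'$ from $Q_t$ by zero on earlier atoms and by one on later atoms shows that $v$ is a difference of elements of $\mathcal F$.

The last display gives $\mathbb E(a,v)^2\le\|a\|^2/2$, while

$$\mathbb E\|v\|^2=\frac2k\sum_i\operatorname{Var}\eta_i\gtrsim\frac{M(k,k)}{k\log(4k)}\gtrsim\frac{p\,\phi}{\log(2/\phi)} .$$

Lemma 3.3 and (4) complete the proof. $\square$

### 3.5 Proof of Theorem 2.5

(a) A set of pairwise incomparable assets has degree one and is an atom of a compatible partition: put the assets strictly above one of its members after it, and all the others before it. Thus $M(1,1)\ge w$, and Proposition 3.5 gives the lower bound.

A set of degree at most $D$ contains no chain longer than $D$. Removing its minimal elements $D$ times exhausts it, so it has at most $Dw$ elements. Therefore $M(k,k)\le k^2w$, and

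$$H\le\sum_{k\in\{1,4,16,\dots\}}\min\{kw,p/k\}\lesssim\sqrt{pw}.$$

The upper bound follows from (4) and Proposition 3.4.

(b) Condition on $\beta$, $X$ and the orders, and let $L_p$ be the nonrandom subspace of Proposition 3.4. The betas are bounded, so $\beta$ is a bounded linear combination of $e$ and an element of $\mathcal F$. The bound on $H$ then gives $\dim L_p=o(p)$ and $\operatorname{dist}(\theta,L_p)=o(\sqrt p)$.

The assumptions also give $\|\theta\|\asymp(\theta,q)\asymp\sqrt p$. Kolmogorov's strong law gives $\Xi=o(\sqrt p)$ almost surely. By Proposition 3.2(a), it remains to show that $\|P_{L_p}z\|=o(\sqrt p)$ almost surely.

The $z_i$ are independent and centered, with bounded fourth moments. For $a>0$, let $z_i'$ be $z_i1_{\{|z_i|\le a\}}$ minus its mean. By the strong law,

$$\limsup_p\|z-z'\|^2/p\le C/a^2\quad\text{almost surely}.$$

Hoeffding's inequality, applied over a $1/2$-net of the unit sphere of $L_p$, gives

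$$\mathbb P\big(\|P_{L_p}z'\|>\epsilon\sqrt p\big)\le5^{\dim L_p}\exp\big(-\epsilon^2p/(8a^2)\big).$$

This is summable in $p$ for every $\epsilon>0$. Apply the Borel–Cantelli lemma and let $a\to\infty$. $\square$

## 4 Supplemental Proofs

Here we prove Lemma 3.1 and Propositions 3.2, 3.4 and 3.5.

### 4.1 Proof of Lemma 3.1

We have

$$R^TR=\|\theta\|^2uu^T+pI+E,\qquad \|E\|\le2\|\theta\|\,\|Z^Tb\|+\|Z^TZ-pI\|\lesssim\sqrt p\,\Xi .$$

By Weyl's inequality, the $n-1$ smaller eigenvalues are $p+O(\sqrt p\,\Xi)$. Their mean is $n\ell^2$, which proves the bound on $\ell$. On $\Omega_0$ we also have $\|y\|=\|R\|\lesssim\sqrt p$.

The unperturbed spectral gap is $\|\theta\|^2\asymp p$. By the Davis–Kahan theorem, $R^TR$ has a leading unit eigenvector $v$ with

$$\|v-u\|\lesssim\|E\|/\|\theta\|^2\lesssim\Xi/\sqrt p.$$

Hence $\|Rv-\theta-z\|\lesssim\Xi$. For small $c_0$ it follows that $(Rv,q)\ge(\theta,q)-C\Xi>0$. The sign convention for $h$ then gives $Rv=y$. $\square$

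### 4.2 Proof of Proposition 3.2

Write $P=P_L$ and $P^\perp=I-P$.

(a) Put $\Gamma=\|P^\perp\theta\|+\|Pz\|+\Xi$. Since $\|\hat h_L-b\|\le2$, we may assume $\Gamma\le c_1\sqrt p$ for a small constant $c_1\le c_0$. By Lemma 3.1, both $\|P^\perp y\|$ and $\sqrt n\,\ell$ equal $\sqrt p+O(\Gamma)$. In particular both are at least $\sqrt p/2$.

In (2) we have $1+\tau=\|P^\perp y\|^2/(n\ell^2)>0$. So $\hat h_L$ is the normalization of

$$Py+\Big(1-\frac{n\ell^2}{\|P^\perp y\|^2}\Big)P^\perp y .$$

The second term has norm $O(\Gamma)$, and $\|Py-\theta\|\lesssim\Gamma$. Now apply (3).

(b) Since $e\in L$, we have $\|P^\perp\theta\|=\|X\|\operatorname{dist}(f,L)$. Also $\mathbb E\|Pz\|^2=\dim L\ge1$. The upper bound follows from (a).

For the lower bound, let $V$ range over $L$ and $L^\perp$, and let $\Pi_V$ be the projection onto $V\cap\theta^\perp$. If $P_V\theta$ and $P_Vy$ are nonzero, the sine of the angle between them is $\|\Pi_Vy\|/\|P_Vy\|$. The vector $\hat h_L$ lies in the span of $Py$ and $P^\perp y$. Bounding the distance from $\theta$ to this span gives

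$$\|\theta\|^2\,\|\hat h_L-b\|^2\ge\sum_V\|P_V\theta\|^2\,\frac{\|\Pi_Vy\|^2}{\|y\|^2}.$$

On $\Omega_0$, Lemma 3.1 turns this into

$$p\,\|\hat h_L-b\|^2\ge c\sum_V\frac{\|P_V\theta\|^2}p\,\|\Pi_Vz\|^2-C\,\Xi^2 .$$

Outside $\Omega_0$ we have $\|z\|\le\sqrt p+\Xi\lesssim\Xi$, so the inequality holds there too once $C$ is large enough.

Let $k=\dim L$. We have $\mathbb E\|\Pi_Vz\|^2\ge\dim V-1$ and $\|P\theta\|^2\ge(\theta,q)^2\gtrsim p$. Taking expectations,

$$p\,\mathbb E\|\hat h_L-b\|^2\ge c\Big(k+\frac{p-k}p\operatorname{dist}(f,L)^2\Big)-C .$$

This proves the claim when $k\le p/2$. When $k>p/2$, use $\operatorname{dist}(f,L)^2\le p<2k$. $\square$

### 4.3 Proof of Proposition 3.4

Call $U$ an *upper set* if $1_U\in\mathcal F$. The function $\kappa(L,\cdot)$ is convex, and $f=\int_0^11_{\{f>t\}}\,dt$. So it suffices to treat indicators of upper sets.

There are finitely many upper sets and finitely many partitions. By von Neumann's minimax theorem, it is enough to find, for each random upper set $U$, a fixed partition $\mathcal P$ with $\mathbb E\,\kappa(L(\mathcal P),1_U)\le16H$.

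**Step 1: a radius for each asset.** Put

$$g(i)=\mathbb P(i\in U),\qquad \varrho(i,j)=\mathbb P\big(1_U(i)\ne1_U(j)\big).$$

Then $\varrho$ is a pseudometric, and $\varrho(i,j)=g(j)-g(i)$ when $i\preceq j$.

For each $k$, divide $[0,1]$ into $k$ intervals of equal length. Their preimages under $g$ form a compatible partition into *slices*. Let $N_k(i)$ be the set of $j\succeq i$ in the slice of $i$.

Within a slice, the assets with $|N_k(i)|\le k$ form an upward closed subset of degree at most $k$. Splitting this subset off from each slice preserves compatibility. So there are at most $M(k,k)$ such assets in total.

Let $k(i)$ be the least $k\in\{1,4,16,\dots\}$ with $|N_k(i)|\le k$. Set

$$r_i=4/k(i),\qquad B_i=\{j:\varrho(i,j)\le r_i\}.$$

Then

$$\sum_ir_i\le4H,\qquad |B_i|\ge1/r_i .\tag{7}$$

The second inequality is trivial if $k(i)=1$. Otherwise $B_i$ contains $N_{k(i)/4}(i)$, which has more than $k(i)/4$ elements.

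**Step 2: clustering.** We use the facility location rule of [Mettu and Plaxton, 2003], with the counting argument of [Bădoiu et al., 2005]. Visit the assets in order of increasing $r_i$. Declare $i$ a *center* if no earlier center lies within distance $2r_i$ of it.

Every asset $i$ then has a center $c(i)$, visited no later than $i$, with $\varrho(i,c(i))\le2r_i$. The balls $B_i$ of distinct centers are disjoint.

If $i$ is a center and $j\in B_i$, then $r_j>r_i/2$. Otherwise $c(j)$ would be an earlier center within distance $r_i+2r_j\le2r_i$ of $i$. By (7), each center therefore has $\sum_{j\in B_i}r_j\ge1/2$. It follows that there are at most $2\sum_jr_j$ centers.

Let $\mathcal P$ group the assets by their centers. The vector $i\mapsto1_U(c(i))$ lies in $L(\mathcal P)$, so

$$\mathbb E\,\kappa(L(\mathcal P),1_U)\le2\sum_jr_j+\sum_i\varrho(i,c(i))\le4\sum_ir_i\le16H.$$

**Step 3: a nonrandom subspace.** For the random partition supplied by the minimax theorem, put $A=\mathbb E\,P_{L(\mathcal P)}$. This matrix is symmetric, with $0\le A\le I$ and $Aq=q$. For every $f\in\mathcal F$,

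$$\operatorname{tr}A+f^T(I-A)f\le16H .$$

Let $L$ be spanned by the eigenvectors of $A$ with eigenvalue at least $1/2$. Then $q\in L$, $\dim L\le2\operatorname{tr}A$, and $\operatorname{dist}(f,L)^2\le2f^T(I-A)f$. $\square$

### 4.4 Proof of Proposition 3.5

Call a set $A$ *convex* if $i\preceq j\preceq l$ and $i,l\in A$ imply $j\in A$. Atoms of compatible partitions are convex.

If $A$ is a convex subset of an atom $Q$, we can refine the partition so that $A$ is itself an atom. Place after $A$ the elements of $Q\setminus A$ that lie above some element of $A$, and place the rest of $Q\setminus A$ before it. Convexity ensures that the result is compatible.

Sorting assets by lower degree cost a logarithm in Section 3.4. The next lemma avoids that loss by passing to an extremal subset.

**Lemma 4.1.** *Let $Q$ be a nonempty convex set of degree at most $k^2$. There are $d\in[1,k^2]$ and a convex set $A\subset Q$ such that:*

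1. *$A$ has degree at most $2d$;*
2. *at least $|A|/4$ elements have lower degree in $A$ between $d/64$ and $8d$;*
3. *$|A|/\sqrt d\ge|Q|/(2k)$.*

*Proof.* Let $\pi(B)$ count the pairs $(i,j)\in B^2$ with $i\preceq j$, including those with $i=j$. Choose a nonempty convex $B\subset Q$ that maximizes $|B|^3/\pi(B)$, and put $d=\pi(B)/|B|\ge1$. Comparison with $Q$ gives

$$|B|^2/d\ge|Q|^2/k^2,$$

and in particular $d\le k^2$.

Let $A$ consist of the $i\in B$ with $|\{j\in B:j\succeq i\}|\le2d$. This set is upward closed in $B$, hence convex. Markov's inequality gives $|A|\ge|B|/2$. This proves 1 and 3.

Let $A^-$ consist of the elements with lower degree in $A$ at most $d/64$. It is downward closed in $A$, hence convex, and $\pi(A^-)\le|A^-|d/64$. If it is nonempty, maximality of $B$ gives

$$64|A^-|^2/d\le|B|^2/d.$$

Thus $|A^-|\le|B|/8$.

Since $\pi(A)\le d|B|$, at most $|B|/8$ elements have lower degree in $A$ above $8d$. At least $|B|/4\ge|A|/4$ elements remain, which proves 2. $\square$

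*Proof of Proposition 3.5.* Consider the observation

$$Y=Ru-\|X\|e=\|X\|f+z,\qquad z\sim N(0,I).$$

Let $\kappa_*=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2$, where the infimum is over randomized estimators based on $Y$. Steps 1–3 show that $\kappa_*\gtrsim M(k,k^2)/k^2$. Step 4 transfers this bound to $\mathcal R_*$.

**Step 1: dividing the range of $f$ among atoms.** Let $Q_1,\dots,Q_m$, with $m\le k$, be nonempty atoms attaining $M(k,k^2)$, numbered by decreasing size. Lemma 4.1 gives sets $A_t\subset Q_t$ and numbers $d_t$. Put $\alpha_t=d_t^{-1/2}\in[1/k,1]$.

Let $J$ be the first index with $\sum_{t\le J}\alpha_t\ge1$, or $J=m$ if there is none. We claim that

$$\sum_{t\le J}\alpha_t\le2,\qquad \sum_{t\le J}\alpha_t|Q_t|\ge\frac{M(k,k^2)}k .\tag{8}$$

The first inequality is clear, and so is the second when $J=m$. When $J<m$, the second follows from

$$\sum_{t\le J}\Big(\alpha_t-\frac1k\Big)|Q_t|\ge\Big(1-\frac Jk\Big)|Q_J|\ge\frac1k\sum_{t>J}|Q_t| .$$

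**Step 2: a prior.** We generate upper sets from sparse random seeds, a device familiar from random monotone Boolean functions [Talagrand, 1996].

Refine the partition so that $A_1,\dots,A_J$ are atoms. For $j\in A_t$, let $\xi_j$ be Bernoulli with mean $1/(16d_t)$, all independent. For $i\in A_t$, put

$$\eta_i=\max\{\xi_j:\ j\in A_t,\ j\preceq i\}.$$

Let $U_t$ consist of the $i\in A_t$ with $\eta_i=1$, together with all atoms that follow $A_t$ in the partition. This is an upper set. Define

$$f=\epsilon\sum_{t\le J}\alpha_t1_{U_t},\qquad \epsilon=\min\Big\{\frac12,\frac1{64\|X\|}\Big\}.$$

By (8), $f\in\mathcal F$. On $A_t$, $f(i)$ is a nonrandom constant plus $\epsilon\alpha_t\eta_i$. Outside these atoms $f$ is nonrandom.

For the elements in part 2 of Lemma 4.1,

$$2^{-11}\le1-\exp(-2^{-10})\le\mathbb P(\eta_i=1)\le\tfrac12 .$$

Each of them has $\operatorname{Var}\eta_i\ge2^{-12}$, so

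$$\sum_{i\in A_t}\operatorname{Var}\eta_i\ge2^{-14}|A_t| .\tag{9}$$

**Step 3: the data reveal little about $\eta$.** Fix $t$, and write $I(\cdot\,;\cdot)$ for mutual information. The coordinates of $Y$ outside $A_t$ are independent of $(\xi_{A_t},Y_{A_t})$. The Gaussian channel bound gives

$$I(\xi_{A_t};Y)\le\frac12\|X\|^2\epsilon^2\alpha_t^2\sum_{i\in A_t}\operatorname{Var}\eta_i\le\frac{\|X\|^2\epsilon^2|A_t|}{8d_t}.$$

Next we apply a Shearer-type argument, as in [Gavinsky et al., 2015]. Enumerate $A_t$ and put $\iota_j=I(\xi_j;Y,\xi_{<j})$. By the chain rule and the independence of the seeds,

$$\sum_j\iota_j=I(\xi_{A_t};Y),\qquad I(\xi_W;Y)\le\sum_{j\in W}\iota_j\quad\text{for every }W\subset A_t .$$

Each $\eta_i$ is a function of the seeds below $i$, and each seed lies below at most $2d_t$ elements of $A_t$. Therefore

$$\sum_{i\in A_t}I(\eta_i;Y)\le2d_t\,I(\xi_{A_t};Y)\le2^{-14}|A_t| .$$

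Pinsker's inequality gives $\operatorname{Var}\mathbb E[\eta_i\mid Y]\le\frac12I(\eta_i;Y)$. Subtracting from (9),

$$\sum_{i\in A_t}\mathbb E\operatorname{Var}(\eta_i\mid Y)\ge2^{-15}|A_t| .$$

The minimax risk is at least the Bayes risk. Part 3 of Lemma 4.1 and (8) now give

$$\kappa_*\ge2^{-15}\epsilon^2\sum_{t\le J}\alpha_t^2|A_t|\ge\frac{2^{-16}\epsilon^2}k\sum_{t\le J}\alpha_t|Q_t|\ge2^{-16}\epsilon^2\,\frac{M(k,k^2)}{k^2}.\tag{10}$$

For $k=\lfloor p^{1/3}\rfloor$, a linear extension contains $k$ disjoint runs of length $k^2$. So $M(k,k^2)\ge k^3$, and (10) gives $\kappa_*\gtrsim p^{1/3}$.

**Step 4: return to the eigenvector.** The matrix $R(I-uu^T)=Z(I-uu^T)$ is independent of $Y$, and its law does not depend on $f$. So any estimator $\hat b$ is a randomized function of $Y$.

Put $N=(\|Ru\|^2-p)_+^{1/2}$. Then

$$\mathbb E(N-\|\theta\|)^2\le\frac{\operatorname{Var}\|Ru\|^2}{\|\theta\|^2}=\frac{4\|\theta\|^2+2p}{\|\theta\|^2}\lesssim1 .$$

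Also $\|N\hat b-\theta\|\le\big|N-\|\theta\|\big|+\|\theta\|\,\|\hat b-b\|$. Using $N\hat b/\|X\|-e$ to estimate $f$, we obtain

$$\kappa_*\lesssim1+p\,\mathcal R_*.$$

Since $\kappa_*\gtrsim p^{1/3}$, the additive constant can be absorbed, and $p\,\mathcal R_*\gtrsim\kappa_*$. Together with (10), this proves both assertions. $\square$
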